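# What Is a Partial World Model Worth? Loss Plateaus of Linear RNNs on Integrator Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained in closed loop stall on a loss plateau until they represent the hidden variables of their environment. We ask what an incomplete representation is worth. We consider linear RNNs that control a chain of $k$ integrators through one actuator, over long episodes of length $T$, and determine the order of the best mean loss at every width and recurrent rank. Only three levels occur. With enough internal dimensions to stabilize the chain, the loss is of order $1/T$. With one dimension missing, it is of order $T^{k-1}$. With two or more missing, it is of order $T^{2k-2}$, as with no control at all. We then follow gradient flow on the double integrator from vanishingly small weights. It stalls at a one-neuron solution whose loss is asymptotically about $0.756\,T$, although one neuron can achieve $0.515\,T$. The flow is held there by ripples that are negligible in the loss but enter its gradient at leading order.

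## 1 Introduction

An agent that sees only part of its environment must keep track of the rest internally. Ger and Barak [1] studied how this ability emerges in RNNs that control a double integrator from position measurements. Their networks first learn an oscillatory, unstable policy that lowers the loss considerably. Learning then stalls until the recurrent weights support an estimate of velocity. They observed similar plateaus on longer chains of integrators.

A network on such a plateau cannot stabilize its environment, yet it can do far better than no controller. Control theory tells us how large a stabilizing controller must be [2–4]. Its infinite-horizon cost, however, is infinite for all smaller controllers and cannot rank them. Episodic training does rank them. How much is each additional internal dimension worth?

One might expect every dimension to remove part of the loss exponent. We show that, for linear RNNs on integrator chains with one actuator, only the last two dimensions do so. The last gives stability, the one before it halves the exponent, and all earlier ones together gain at most a constant factor. The lower bounds hold for arbitrary weights, including those with unstable modes too weak to appear within an episode. We then turn to learning. Gradient descent from zero recurrent weights inherits these bounds at every width. For gradient flow on the double integrator from small weights, we compute the asymptotic height of the plateau exactly.

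## 2 Preliminaries

We write $X\lesssim Y$ for an inequality up to a constant factor, and $X\asymp Y$ when it holds in both directions. Unless stated otherwise, $T$ is large and constants do not depend on $T$.

**Integrator task.** We use the single-actuator members of the $k$-integrator family of [1]:

$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf e_k u_t,\qquad \mathbf y_t=(x_t^{(1)},\dots,x_t^{(c)})^\top .
$$

Here $k\ge2$, $1\le c\le k$, and $\mathbf A\in\mathbb R^{k\times k}$ has ones on its diagonal and first superdiagonal, with zeros elsewhere. The double integrator is the case $k=2$, $c=1$.

**RNN model.** The agent has $N$ linear neurons and weights $\theta=(\mathbf W,\mathbf M,\mathbf z)$:

$$
\mathbf h_{t+1}=\mathbf W\mathbf h_t+\mathbf M\mathbf y_{t+1},\qquad u_t=\mathbf z^\top\mathbf h_t,\qquad \mathbf h_0=0 .
$$

When $c=1$ we write $\mathbf m$ for $\mathbf M$. The closed-loop matrix $\mathbf P$ advances the joint state $(\mathbf x_t,\mathbf h_t)$. With $\mathbf x_0$ uniform on $[-2,2]^k$, the loss is

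$$
\mathcal L_T(\theta)=\frac1T\sum_{t=1}^T\mathbb E\|\mathbf x_t\|^2 .
$$

**Internal dimension.** The output depends only on the projection of $\mathbf h_t$ onto $\operatorname{span}\{(\mathbf W^\top)^j\mathbf z:j\ge0\}$. We call the dimension of this subspace the *internal dimension*. It is at most $\min(N,1+\operatorname{rank}\mathbf W)$. The subspace is invariant under $\mathbf W^\top$, so the projected state obeys its own recurrence. A network of internal dimension at most $n$ is therefore equivalent to one with $n$ neurons.

## 3 The best loss takes only three levels

Let $\mathcal L_T^\star(n)$ be the infimum of the loss over networks of any width with internal dimension at most $n$. Define the *deficit*

$$
\delta=(k-c+1)-n .
$$

**Theorem 1.** *Fix $k\ge2$, $1\le c\le k$ and $n\ge1$. As $T\to\infty$,*

$$
\mathcal L_T^\star(n)\asymp
\begin{cases}
T^{-1}, & \delta\le0,\\
T^{k-1}, & \delta=1,\\
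T^{2k-2}, & \delta\ge2 .
\end{cases}
$$

*Each order is attained with $n$ neurons and recurrent rank at most $n-1$. If $\delta=1$, then for every sequence of networks of internal dimension at most $n$ with $\mathcal L_T=O(T^{k-1})$, the matrix $\mathbf P$ has an eigenvalue satisfying $|\lambda-1|\asymp\operatorname{Im}\lambda\asymp T^{-1/2}$.*

The best loss at width $N$ and rank at most $r$ is thus given by $n=\min(N,r+1)$. For example, consider ten integrators with only position observed. Eight neurons leave the loss at order $T^{18}$, nine bring it to $T^9$, and ten bring it to $T^{-1}$.

**Origin of the three levels.** In the variable $s=\lambda-1$, the closed-loop poles are roots of

$$
\chi(s)=s^k d(s)+(1+s)\,p(s),\qquad \deg d=n,\quad \deg p\le k-1-\delta . \tag{1}
$$

At low frequency, $1+s\approx1$, so $\chi$ lacks $\delta$ consecutive coefficients. Two missing coefficients force a mode to grow at a rate comparable to the frequency scale $\omega$ of the feedback. The network can then afford only $\omega\lesssim1/T$, which is too slow to change the order of the loss.

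One missing coefficient permits nearly undamped oscillations. Their amplitude is of order $\omega^{1-k}$, and the lag in the loop makes them grow at a rate of order $\omega^2$. Raising $\omega$ helps early in the episode and hurts late, and the two effects balance at $\omega\asymp T^{-1/2}$. This quantifies the competition between short- and long-term objectives described in [1]. Appendix A proves that no choice of weights avoids it.

## 4 Consequences for closed-loop learning

### 4.1 Width does not help when the recurrent weights start at zero

Gradient updates of linear RNNs stay in a subspace determined by the initial weights [5]. Theorem 1 turns this known fact into a bound on performance.

**Corollary 2.** *Suppose that $\mathbf W=0$ initially and that every update is a linear combination of current and past gradients of episode losses. This includes stochastic gradient descent with momentum and norm clipping. If $k\ge2c+1$, the closed loop is never stable. At every width and every training step,*

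$$
\mathcal L_T\gtrsim T^{k-1}\quad\text{if }k=2c+1,\qquad\qquad \mathcal L_T\gtrsim T^{2k-2}\quad\text{if }k\ge2c+2,
$$

*with constants depending only on $k$ and $c$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the initial $\mathbf z$ and the initial columns of $\mathbf M$. Each episode loss is a function of the products $\mathbf z^\top\mathbf W^j\mathbf M$. If $\mathbf W=\Pi\mathbf W\Pi$, $\mathbf M=\Pi\mathbf M$ and $\mathbf z=\Pi\mathbf z$, the gradients of these products satisfy the same identities. The internal dimension therefore stays at most $c+1$, and Theorem 1 applies with $\delta=k-2c$. A stable iterate would have loss $O(1/T)$ on long episodes, contradicting these bounds. ∎

With only position observed, the double integrator is thus the longest chain that could be stabilized from this initialization. The same limit applies to any rank-one network.

### 4.2 Gradient flow stalls above the best one-neuron loss

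Theorem 1 gives the lowest loss available at each dimension. We next ask where learning actually stops. Let $\gamma_*\approx0.606$ be the positive solution of

$$
\frac{1-e^{-\gamma_*}}{\gamma_*}=\frac34 . \tag{2}
$$

**Theorem 3.** *Let $k=2$ and $c=1$. For every sufficiently large $T$ there are numbers $a_T>0$ and $w_T$ with the following properties. Take any width $N$ and any $\theta_0=(\mathbf W_0,\mathbf m_0,\mathbf z_0)$ with $\mathbf m_0\ne\mathbf z_0$. Let $\mathbf e$ be the unit vector along $\mathbf m_0-\mathbf z_0$, and set*

$$
\theta_*=\big(w_T\,\mathbf e\mathbf e^\top,\ \sqrt{a_T}\,\mathbf e,\ -\sqrt{a_T}\,\mathbf e\big).
$$

1. *The point $\theta_*$ is a critical point of $\mathcal L_T$, and a strict saddle if $N\ge2$.*
2. *Fix $T$ and a neighborhood of $\theta_*$. As $\varepsilon\to0$, the flow $\dot\theta=-\nabla\mathcal L_T$ started at $\varepsilon\theta_0$ enters this neighborhood and remains there for a time at least proportional to $\log(1/\varepsilon)$.*
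3. *As $T\to\infty$,*

$$
w_T\to-1,\qquad Ta_T\to4\gamma_*,\qquad \frac{\mathcal L_T(\theta_*)}{T}\to\frac{e^{\gamma_*}}{4\gamma_*}\approx0.756 .
$$

*In comparison, $\mathcal L_T^\star(1)\le0.515\,T$ for large $T$.*

**Origin of the gap.** Write the oscillating eigenvalues as $e^{\gamma/(2T)\pm i\omega}$. The main terms of the one-neuron loss are

$$
\frac{2}{3\omega^2}\left[\frac{e^\gamma-1}{\gamma}-e^\gamma\,\frac{\sin 2\omega T}{2\omega T}\right].
$$

The second term records the phase at which the episode ends. On the plateau its relative size is only $T^{-1/2}$, and such terms are averaged out in the Stage 1 approximation of [1]. Its derivative, however, is as large as that of the first term. The resulting ripples stop the frequency from rising once $\gamma$ reaches $\gamma_*$, well before the smooth optimum near $\gamma=1.6$. The recurrent weight drifts to $-1$, which reduces the lag in the loop. Appendix B gives the proof.

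## 5 Discussion

On integrator chains, the value of an internal model is concentrated in its last two dimensions. One dimension short of stability, any network that achieves the best order of loss has an oscillating mode with period of order $\sqrt T$. The oscillations reported in [1] therefore have a counterpart that is independent of the training algorithm.

The closest classical results concern the threshold for stability. Brasch and Pearson [2] bound the order needed for pole placement, and [3, 4] give sufficient and necessary conditions for stabilizing integrator chains with delayed measurements. Performance bounds for controller reduction concern reductions that preserve stability [6]. Theorem 1 determines the order of the cost below the threshold, which to our knowledge was not known. Recent lower bounds for finite-memory control count bits in discounted, finite-state problems [7].

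On the learning side, recent theories describe overlap dynamics in low-rank RNNs [8] and plateaus caused by sparse reward [9]. Gözel [10] separates the limits of a policy class from those of learning, and finds a gap caused by a biased critic. The gap in Theorem 3 occurs with exact gradients. Its mechanism resembles pinning in materials with wiggly energies [11].

Our results have several limitations. They concern linear, time-invariant networks with one actuator, and they are asymptotic in $T$. Theorem 1 assumes an exact bound on internal dimension, so it does not directly cover a full-rank random bulk. Theorem 3 takes $\varepsilon\to0$ before $T\to\infty$, whereas the simulations in [1] use clipped steps and input and output vectors of order-one norm. We do not claim its constant for those simulations, and we do not analyze the flow after it leaves the saddle.

## References

[1] Y. Ger and O. Barak. Learning dynamics of RNNs in closed-loop environments. NeurIPS, 2025. arXiv:2505.13567.

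[2] F. M. Brasch and J. B. Pearson. Pole placement using dynamic compensators. *IEEE Trans. Automat. Control*, 1970.

[3] S.-I. Niculescu and W. Michiels. Stabilizing a chain of integrators using multiple delays. *IEEE Trans. Automat. Control*, 2004.

[4] V. L. Kharitonov, S.-I. Niculescu, J. Moreno and W. Michiels. Static output feedback stabilization: necessary conditions for multiple delay controllers. *IEEE Trans. Automat. Control*, 2005.

[5] A. Pellegrino, N. A. Cayco-Gajic and A. Chadwick. Low tensor rank learning of neural dynamics. arXiv:2308.11567.

[6] Z. Ren, Y. Zheng, M. Fazel and N. Li. On controller reduction in linear quadratic Gaussian control with performance bounds. arXiv:2211.16291.

[7] E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

[8] Y. Ger and O. Barak. Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.

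[9] D. Maoutsa. A dynamical systems theory of reward-modulated learning in linear recurrent networks. arXiv:2612.06281.

[10] I. Gözel. Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228.

[11] R. Abeyaratne, C. Chu and R. D. James. Kinetics of materials with wiggly energies. *Philos. Mag. A*, 1996.

[12] Z. Lin. *Low Gain Feedback*. Springer, 1999.

[13] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[14] A. T. Fam and J. S. Meditch. A canonical parameter space for linear systems design. *IEEE Trans. Automat. Control*, 1978.

[15] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[16] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

## Appendix overview

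- **Appendix A** proves Theorem 1. It derives the closed-loop response, constructs the optimal orders, and proves matching lower bounds.
- **Appendix B** proves Theorem 3. It expands the one-neuron gradient, reduces the full flow to one neuron, and locates its limit.

## A Proof of Theorem 1

Throughout, $\lambda=1+s$. For a polynomial $q=\sum q_js^j$ and a sequence $f$, put

$$
|q|_R=\max_j|q_j|R^j,\qquad \|f\|^2=\frac1T\sum_{t=0}^{T-1}|f_t|^2 .
$$

For bounded degrees, rescaling and compactness give $|q_1q_2|_R\asymp|q_1|_R|q_2|_R$, uniformly in $R$. We use $\kappa$ for small positive constants.

### A.1 Closed-loop response

We may take $N=n$. Define

$$
d=\det(\lambda\mathbf I-\mathbf W),\qquad p_i=-\mathbf z^\top\operatorname{adj}(\lambda\mathbf I-\mathbf W)\mathbf M\mathbf e_i,\qquad p=\sum_{i=1}^c s^{i-1}p_i .
$$

Then $\deg p\le n+c-2=k-1-\delta$. The transforms $\hat{\mathbf x}=\sum_{t\ge1}\mathbf x_t\lambda^{-t}$ and $\hat u=\sum_{t\ge1}u_t\lambda^{-t}$ satisfy

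$$
\hat x^{(i+1)}=s\hat x^{(i)}-x_1^{(i)},\qquad \hat u=s\hat x^{(k)}-x_1^{(k)},\qquad d\,\hat u=-\lambda\sum_{i\le c}p_i\hat x^{(i)} .
$$

By elimination, $\chi\hat{\mathbf x}$ is a polynomial, where $\chi$ is given by (1) and is monic of degree $D=k+n$. Its coefficients are bounded when $\mathbf x_1$ and the weights are bounded.

Since $u_0=0$, we have $\mathbf x_1=\mathbf A\mathbf x_0$. For $\mathbf x_1=\mathbf e_k$, the position $f_t=x^{(1)}_{t+1}$ satisfies

$$
\sum_{t\ge0}f_t\lambda^{-t-1}=\frac d\chi,\qquad \mathcal L_T\gtrsim\|f\|^2 . \tag{3}
$$

The inequality holds because $\mathbf x_1$ has a fixed positive definite covariance.

### A.2 Upper bounds

The zero controller has loss $O(T^{2k-2})$. For the other two levels we use low-gain scaling [12]. Let $\mathbf W$ be the shift $\mathbf e_j\mapsto\mathbf e_{j+1}$, of rank $n-1$, and let $\mathbf z=\mathbf e_n$. Then $d=\lambda^n$, and a choice of $\mathbf M$ realizes any $p$ of degree at most $n+c-2$. For a real monic $Q$ of degree $k$, set

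$$
p(s)=\omega^kQ(s/\omega)-s^k,\qquad\text{so that}\qquad \omega^{-k}\chi(\omega x)=Q(x)+O(\omega).
$$

As $\omega\to0$, $k$ roots of $\chi$ follow the scaled roots of $Q$. The other $n$ tend to $\lambda=0$.

If $\delta\le0$, take $Q=(x+1)^k$ and a small fixed $\omega$. All roots lie inside the unit circle, so $\mathcal L_T\lesssim1/T$. The term $t=1$ gives the matching lower bound.

If $\delta=1$, take $Q=\prod_{j=1}^k\big(x-i(j-\frac{k+1}2)\big)$ and $\omega=T^{-1/2}$. This $Q$ is real and has no $x^{k-1}$ term, so $\deg p\le k-2$. Its roots are simple and lie on the imaginary axis. The corresponding roots of $\chi$ thus satisfy $|\lambda|=1+O(\omega^2)$ and $|\chi'|\asymp\omega^{k-1}$. By residues, $\|\mathbf x_t\|\lesssim\omega^{1-k}$ for $t\le T$. Hence $\mathcal L_T\lesssim T^{k-1}$.

### A.3 What a finite episode reveals about a pole

An unstable pole may have a tiny residue, or nearby poles may nearly cancel it. The next lemma handles both effects with annihilating polynomials, in the spirit of Turán's method [13].

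**Lemma 4.** *Let $\chi$ and $d$ be complex polynomials, with $\chi$ monic of degree $D$ and $\deg d<D$. Let $f$ have transform $d/\chi$, and let $R\ge\max(|\sigma|,1/T)$. The following bounds hold for $T\ge T_0(D)$, with constants depending only on $D$.*

*(a) If $\chi(\sigma)=0$, then*

$$
|d(\sigma)|\min_{T/4\le t\le T/2}|1+\sigma|^t\lesssim\|f\|\,\frac{|\chi|_R}{R}.
$$

*(b) If $|1+\sigma|>1$ and $F(s)=\sum_{t<T}f_t(1+s)^{-t-1}$, then*

$$
|d(\sigma)-F(\sigma)\chi(\sigma)|\lesssim\|f\|\,|\chi|_R\,\frac{|1+\sigma|^{-T/4}}{|1+\sigma|-1}.
$$

*Proof.* (a) List the roots with multiplicity as $s_1=\sigma,s_2,\dots,s_D$. Put $\lambda_i=1+s_i$, $R_i=\max(R,|s_i|)$, $\zeta_i=1+2R_i$ and $m=\lfloor T/(2D)\rfloor$. Consider the polynomial

$$
V(\lambda)=\sum_jV_j\lambda^j=\prod_{i\ge2}(\lambda-\lambda_i)\,\frac{1-(\lambda/\zeta_i)^m}{\zeta_i-\lambda}.
$$

Its degree is at most $T/2-1$. On the unit circle, $|\zeta_i-\lambda|\ge2R_i$, while $|\zeta_i-\lambda_i|\le3R_i$. Each factor therefore has modulus at most $5$. By Parseval's identity, $g_t=\sum_jV_jf_{t+j}$ satisfies $\sum_{t\le T/2}|g_t|^2\lesssim T\|f\|^2$.

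The residue theorem gives

$$
g_t=\frac1{2\pi i}\oint\lambda^tV\frac d\chi\,\mathrm d\lambda=\lambda_1^t\,d(\sigma)\prod_{i\ge2}\frac{1-(\lambda_1/\zeta_i)^m}{\zeta_i-\lambda_1}.
$$

Since $|\lambda_1|/\zeta_i\le(1+R_i)/(1+2R_i)\le1-1/(T+2)$, the numerators are bounded away from zero. The denominators have modulus at most $3R_i$. Jensen's formula gives $R\prod_{i\ge2}R_i\le\max_{|s|=R}|\chi|\lesssim|\chi|_R$. Summing $|g_t|^2$ over $T/4\le t\le T/2$ proves (a).

(b) Let $\zeta=1+\sigma$, $g_0=-F(\sigma)$ and $g_{t+1}=\zeta g_t+f_t$. For $t<T$ we have $g_t=-\sum_{j=t}^{T-1}\zeta^{t-1-j}f_j$. Young's inequality gives $\|g\|\le\|f\|/(|\zeta|-1)$. The transform of $g$ is

$$
\frac{d-F(\sigma)\chi}{(s-\sigma)\chi}.
$$

Apply (a) at the root $\sigma$, using $|(s-\sigma)\chi|_R\le2R|\chi|_R$. ∎

### A.4 The obstruction to stability

Let $\Phi(q)$ be the coefficient of $s^{k-1}$ in the Taylor series of $q(s)/(1+s)$. If $\deg p\le k-2$, then (1) gives $\Phi(\chi)=0$.

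We combine this constraint with the basis underlying the convex hull theorem of Fam and Meditch [14]. Given $0<r\le1$ and a monic real $\chi$ with roots $\lambda_i$, put $\mu_i=\lambda_i/r$ and

$$
X(v)=\sum_jX_jv^j=\prod_{i=1}^D\big[(1-\mu_i)+(1+\mu_i)v\big].
$$

Substituting $v=(\lambda-r)/(\lambda+r)$ yields

$$
\chi=2^{-D}\sum_jX_jB_j,\qquad B_j=(\lambda-r)^j(\lambda+r)^{D-j}. \tag{4}
$$

A conjugate pair of roots contributes to $X$ the factor

$$
|1-\mu|^2+2(1-|\mu|^2)\,v+|1+\mu|^2v^2 . \tag{5}
$$

Suppose $r=1$ and $D>k$. Then $\Phi(B_j)=0$ for $j\ge k$. For $j<k$, set $i=k-1-j$ and $M=D-j\ge i+2$. Expanding $(2+s)^M$ in powers of $1+s$ gives

$$
\Phi(B_j)=(-1)^i+\sum_{l=1}^M\binom Ml\binom{l-1}{i}>0 . \tag{6}
$$

**Lemma 5.** *If $d$ and $p$ are real, $\deg d\ge1$, $p\ne0$ and $\deg p\le k-2$, then $s^kd+\lambda p$ has a root with $|\lambda|>1$.*

*Proof.* Normalize the polynomial to be monic and take $r=1$. If all roots satisfy $|\lambda|\le1$, then all $X_j\ge0$. Since $\Phi(\chi)=0$, (6) forces $X_j=0$ for $j<k$. Thus $s^k$ divides $\lambda p$, which is nonzero and has degree less than $k$. This is impossible. ∎

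### A.5 Lower bounds

Let $\delta\ge1$. Consider any sequence of networks with $T\to\infty$ and

$$
\|f\|=o(T^{k-1}). \tag{7}
$$

We pass to subsequences freely. Put $q=\lambda p$. If $p\ne0$, then $\deg q<k$, so there is a unique $\omega>0$ with

$$
\omega^k|d|_\omega=|q|_\omega=:\nu .
$$

The two terms of $\chi=s^kd+q$ share no powers of $s$, so $|\chi|_\omega=\nu$.

**Step 1: $p\ne0$ and $\omega T\to\infty$.** Apply Lemma 4(b) to all $\sigma\in[1/T,2/T]$. Since $|F(\sigma)|\le T\|f\|$, equivalence of polynomial norms gives

$$
|d|_{1/T}\lesssim T\|f\|\,|\chi|_{1/T}.
$$

If $p=0$ or $\omega T$ is bounded, then $|\chi|_{1/T}\lesssim T^{-k}|d|_{1/T}$. This contradicts (7).

**Step 2: the rescaled response has no unstable pole.** We may assume that $\omega\to\omega_\infty\in[0,\infty]$ and that

$$
\omega^kd(\omega x)/\nu\to d_\infty(x),\qquad q(\omega x)/\nu\to q_\infty(x).
$$

Both limits are nonzero. Set $\chi_\infty=x^kd_\infty+q_\infty$ and

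$$
U=\begin{cases}
\{\operatorname{Re}x>0\},&\omega_\infty=0,\\
\{|1+\omega_\infty x|>1\},&0<\omega_\infty<\infty,\\
\mathbb C\setminus\{0\},&\omega_\infty=\infty .
\end{cases}
$$

On any closed disk in $U$, we eventually have $|1+\omega x|\ge1+\kappa\omega$. Lemma 4(b) then gives, uniformly on the disk,

$$
\left|\frac{\omega^kd(\omega x)}\nu-\omega^kF(\omega x)\frac{\chi(\omega x)}\nu\right|\lesssim\frac{(\omega T)^{k-1}}{(1+\kappa\omega)^{T/4}}\lesssim\frac1{\omega T}\to0 .
$$

Choose the disk so that its boundary avoids the zeros of $\chi_\infty$. The holomorphic functions $\omega^kF(\omega x)$ converge uniformly on the boundary, and hence throughout the disk. Their limit times $\chi_\infty$ equals $d_\infty$. Therefore $d_\infty/\chi_\infty$ has no pole in $U$.

Write $x^kd_\infty/q_\infty=x^jd_1/q_1$, with $d_1,q_1$ coprime and $d_1(0)q_1(0)\ne0$. Let $i_0$ be the order of $d_\infty$ at zero. Let $i_1$ count the common nonzero roots of $d_\infty$ and $q_\infty$, with multiplicity. Then

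$$
j-\deg q_1=k-\deg q_\infty+i_0+i_1\ge1 . \tag{8}
$$

The polynomial $G=x^jd_1+q_1$ is nonconstant, and $x^kd_\infty/\chi_\infty=x^jd_1/G$. Every root of $G$ is thus a nonzero pole of $d_\infty/\chi_\infty$. This excludes $\omega_\infty=\infty$.

**Step 3: $\omega\to0$.** Since $\omega$ is bounded, $p(\omega x)/\nu$ converges to a polynomial $p_\infty\ne0$.

We first record a bound for distant roots. Suppose that $\deg p_\infty=k-2$. Let $\sigma$ be a root of $\chi$ with $|1+\sigma|\ge\frac12$ and $\rho:=\max(1,|\sigma|/\omega)\to\infty$. Then $|p(\sigma)|\gtrsim\nu$, so

$$
|d(\sigma)|=|1+\sigma|\,|p(\sigma)|\,|\sigma|^{-k}\gtrsim\nu(\omega\rho)^{-k}.
$$

Lemma 4(a), with $R=\omega\rho$ and $|\chi|_R\le\rho^D\nu$, yields

$$
\|f\|\gtrsim\omega^{1-k}\rho^{-2D}\min_{T/4\le t\le T/2}|1+\sigma|^t . \tag{9}
$$

Now suppose $0<\omega_\infty<\infty$. Cancel the common factors of $\lim d/\nu$ and $\lim p/\nu$ to obtain coprime $\tilde d,\tilde p$. By Step 2, $s^k\tilde d+\lambda\tilde p$ has no root with $|\lambda|>1$. Lemma 5 excludes $\deg\tilde d\ge1$. Applied to $(\lambda\tilde d,\lambda\tilde p)$, it also excludes $\deg\tilde p\le k-3$.

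Thus $\deg\tilde p=k-2$, nothing was cancelled, and $\chi/\nu$ has a limit of degree $k<D$. Some root of $\chi$ tends to infinity. By (9), $\|f\|$ grows at least exponentially in $T$, contradicting (7).

**Step 4: $\delta=1$.** Now $q_\infty=p_\infty$, so (8) gives $j-\deg q_1\ge1+\delta\ge2$. No power strictly between $\deg q_1$ and $j$ occurs in $G$.

The roots of $G$ are nonzero and lie in the closed left half-plane. Up to a scalar, $G$ is a product of factors $x+\alpha$ and $x^2+\beta x+\alpha$, with $\alpha>0$ and $\beta\ge0$. If any factor has a nonzero linear term, every power up to $\deg G$ occurs. Otherwise, exactly the even powers occur.

The second alternative must hold. Hence the roots of $G$ are imaginary and $j-\deg q_1=2$. By (8),

$$
\delta=1,\qquad \deg p_\infty=k-2,\qquad i_0=i_1=0 .
$$

In particular, no sequence satisfies (7) when $\delta\ge2$. By (3), this proves the lower bound $T^{2k-2}$.

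For $\delta=1$, the polynomials $d_\infty$ and $\chi_\infty$ have no common root. Roots of $\chi$ with bounded $\rho$ therefore satisfy $|d(\sigma)|\gtrsim\nu\omega^{-k}$. Consequently, (9) holds for every root with $|1+\sigma|\ge\frac12$.

**Step 5: some root grows sufficiently fast.** Use (4) with $r=1-1/T$, and put

$$
\Gamma=\max(\omega^2,1/T),\qquad \rho_i=\max(1,|s_i|/\omega),\qquad \eta=\max_i\frac{(|\mu_i|^2-1)_+}{\Gamma\rho_i^2}.
$$

Note that $\Gamma/\omega=\max(\omega,1/(\omega T))\to0$. We claim that $\eta$ does not tend to zero.

Suppose it does. Each root satisfies

$$
\max(|1-\mu_i|,\ \omega|1+\mu_i|)\gtrsim\omega\rho_i,\qquad \omega(1-|\mu_i|^2)\ge-\eta\,\frac\Gamma\omega\,(\omega\rho_i)^2 .
$$

In the norm $|\cdot|_\omega$, the negative part of each factor (5) therefore has relative size $O(\eta\Gamma/\omega)$. For a real root, the two weighted coefficients of its factor have product $\omega(1-\mu_i^2)$. The same conclusion holds once we choose the sign of the factor to make the larger one positive.

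Multiplying the factors gives, for one overall choice of sign,

$$
\xi_j:=\pm X_j\omega^j/\nu\ge-o(\Gamma/\omega)\qquad\text{for all }j .
$$

Here we used $|X|_\omega\asymp\nu$, which holds because (4) and $\omega T\to\infty$ imply $X(\omega x/2)/\nu\to\chi_\infty(x)$. This convergence also shows that all $\xi_j$ are bounded. By Step 4, $\xi_{k-2}$ and $\xi_k$ have nonzero limits, which must be positive.

For $j<k$, $\Phi(B_j)$ tends to the positive number (6). Since $\lambda-r=s+1/T$, we also have

$$
\Phi(B_k)=k2^{D-k}/T+O(T^{-2}),\qquad \Phi(B_j)=O(T^{k-1-j})\quad(j>k).
$$

The constraint $\Phi(\chi)=0$ now gives

$$
0=\sum_j\xi_j\,\omega^{k-1-j}\,\Phi(B_j)\ \ge\ \kappa\omega+\frac\kappa{\omega T}-o(\Gamma/\omega)>0 .
$$

The two positive terms come from $j=k-2$ and $j=k$. The term $j=k-1$ is at least $-o(\Gamma/\omega)$, and the rest are $O(\omega^2+(\omega T)^{-2})$. This contradiction proves the claim.

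**Conclusion.** Along a subsequence, some root satisfies $|\lambda|^2\ge r^2(1+\kappa\Gamma\rho^2)$. For $T/4\le t\le T/2$,

$$
|\lambda|^t\ge r^T(1+\kappa\Gamma\rho^2)^{T/8}\gtrsim(T\Gamma\rho^2)^D .
$$

With $y=T\omega^2$, inequality (9) becomes

$$
\|f\|\gtrsim T^{(k-1)/2}\,y^{-(k-1)/2}\max(1,y)^D\ \ge\ T^{(k-1)/2}.
$$

Thus no sequence has $\|f\|=o(T^{(k-1)/2})$, which proves the lower bound for $\delta=1$.

If $\mathcal L_T=O(T^{k-1})$, the same inequality forces $y\asymp1$. A nonzero imaginary root of $G$ then gives a pole of $d/\chi$ with $|s|\asymp\operatorname{Im}s\asymp T^{-1/2}$. The corresponding $\lambda$ is an eigenvalue of $\mathbf P$. Every subsequence has a further subsequence with this property, so it holds along the whole sequence. ∎

## B Proof of Theorem 3

### B.1 The one-neuron loss and its gradient

Consider one neuron with recurrent weight $w$ and gain $a=-zm$. To test for a saddle later, we allow a second, non-recurrent neuron with gain $a\vartheta$. All derivatives are evaluated at $\vartheta=0$. The relevant polynomial is

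$$
\chi=(s^2+a\vartheta)(\lambda-w)+a\lambda .
$$

For small $a$ and $w\in[-2,\frac14]$, it has an analytic real root $\lambda_3=w+O(a)$ and a pair $\lambda_1,\bar\lambda_1$. Write $\log\lambda_1=\gamma/(2T)+i\omega$. Then

$$
2\sinh\big(\tfrac12\log\lambda_1\big)=i\sqrt a\,\Big(\frac1{\lambda_1-w}+\frac\vartheta{\lambda_1}\Big)^{1/2}.
$$

The solution is analytic in $(\sqrt a,w,\vartheta)$, and changing the sign of $\sqrt a$ conjugates it. Expanding gives

$$
\omega^2=a\Big(\frac1{1-w}+\vartheta\Big)(1+O(a)),\qquad \gamma=Ta\Big(\frac1{(1-w)^2}+\vartheta\Big)(1+O(a)). \tag{10}
$$

The remainders here and in (11) are analytic. They keep their order under $a\partial_a$, $\partial_w$ and $\partial_\vartheta$.

The position transform is $(sx_0^{(1)}+\lambda x_0^{(2)})(\lambda-w)/\chi$. Taking residues,

$$
\mathbf x_t=\sum_{i=1}^3\frac{\lambda_i-w}{\chi'(\lambda_i)}\,\lambda_i^{t-1}\binom1{s_i}\,(s_i,\ \lambda_i)\,\mathbf x_0 .
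$$

The scalar coefficient is $(1+O(\sqrt a))/(2i\omega)$ at $\lambda_1$. At $\lambda_3$, it is $a$ times an analytic function that does not vanish near $w=-1$.

Put $\varphi=2\omega T$, $E(\gamma)=(e^\gamma-1)/\gamma$ and $S(y)=T^{-1}\sum_{t<T}y^t$. Since $\mathbf x_0$ has covariance $\frac43\mathbf I$, summing geometric series gives

$$
\mathcal L_T=\frac2{3\omega^2}\left[(1+O(\sqrt a))E(\gamma)-\operatorname{Re}\Big((1+O(\sqrt a))\frac{e^{\gamma+i\varphi}-1}{i\varphi}\Big)\right]+\mathcal C+\mathcal R . \tag{11}
$$

Here $\mathcal C=\sqrt a\operatorname{Re}\big(b_1S(\lambda_1\lambda_3)\big)$ and $\mathcal R=a^2b_2S(\lambda_3^2)$. The functions $b_1,b_2$ are analytic, and $b_2>0$ near $w=-1$.

We work in the set

$$
0<a\le4/T,\qquad w\le\tfrac14,\qquad |\lambda_3|^{2T}\le T^{5/2}. \tag{12}
$$

There $w\ge-1-o(1)$, $\gamma$ is bounded, and $\omega^{-2}\gtrsim T$. The product $\lambda_1\lambda_3$ stays away from $1$, so $\mathcal C=O(T^{-1/4})$, and its three derivatives are $O(T^{3/4})$. Direct differentiation also gives

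$$
\mathcal R,\ a\partial_a\mathcal R,\ \partial_\vartheta\mathcal R=O(T^{1/2}),\qquad \partial_w\mathcal R=O(T^{3/2}).
$$

If $w$ stays above $-1$ by a fixed margin, then $\partial_w\mathcal R=o(1)$.

Define $\mathcal D_1=(1-w)\partial_w-a\partial_a$ and $\mathcal D_2=\partial_\vartheta-(1-w)a\partial_a$. By (10), both map $\omega$ to $O(a\omega)$. To leading order, they map $\gamma$ to $\gamma$ and $-w(1-w)\gamma$, respectively. For $\varphi\ge1$, differentiating (11) yields

$$
a\partial_a\mathcal L_T=\frac2{3\omega^2}\Big[e^\gamma\big(1-\tfrac12\cos\varphi\big)-2E(\gamma)+\mathrm{err}\Big], \tag{13}
$$

$$
\mathcal D_1\mathcal L_T=\frac2{3\omega^2}\big[\gamma E'(\gamma)+\mathrm{err}\big]+(1-w)\partial_w\mathcal R, \tag{14}
$$

$$
\mathcal D_2\mathcal L_T=\frac2{3\omega^2}\big[-w(1-w)\gamma E'(\gamma)+\mathrm{err}\big], \tag{15}
$$

where $\mathrm{err}=O(1/\varphi)+o(1)$ uniformly on (12). The main term in the bracket of (13) is at most

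$$
H(\gamma)=2e^\gamma\Big(\frac34-\frac{1-e^{-\gamma}}\gamma\Big),
$$

with equality when $\cos\varphi=-1$. By (2), $H(\gamma)$ has the sign of $\gamma-\gamma_*$.

### B.2 The initial descent

Set $a_0=1/(10T)$. We claim that for $0\le a\le a_0$ and $|w|\le\frac14$,

$$
\partial_a\mathcal L_T<0,\qquad |\partial_w\mathcal L_T|\lesssim a\,|\partial_a\mathcal L_T| . \tag{16}
$$

In this range $\gamma\le0.2<\gamma_*$. Thus (13) and (14) prove the claim when $\varphi$ exceeds a large constant.

In the remaining range, $\alpha=aT^2$ is bounded. For bounded complex $\alpha$ and complex $|w|\le\frac12$, the second difference of the position is at most $2|\alpha|T^{-2}$ times its running maximum in modulus. Gronwall's inequality gives $\|\mathbf x_t\|\lesssim T$. Hence the polynomials $\mathcal L_T/T^2$ are locally bounded in $(\alpha,w)$. By (11) and Vitali's theorem, they converge with all derivatives to

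$$
\frac83\,\frac{\varphi-\sin\varphi}{\varphi^3},\qquad \varphi^2=\frac{4\alpha}{1-w}.
$$

The $\alpha$-derivative of this limit is strictly negative. At $\alpha=0$ this follows from its Taylor series. For $\alpha>0$ it is the Cusa–Huygens inequality $3\sin\varphi<\varphi(2+\cos\varphi)$. Finally, $\mathcal L_T$ is independent of $w$ at $a=0$, so $\partial_w\mathcal L_T=O(\alpha T^2)$. This proves (16).

### B.3 Reduction to one neuron

We follow the small-initialization argument used for matrix factorization in [15]. In this subsection, $T$ and $\theta_0$ are fixed and constants may depend on them. Training time is denoted by $\tau$.

The weights $(w\mathbf e\mathbf e^\top,\sqrt a\,\mathbf e,-\sqrt a\,\mathbf e)$ form an invariant set. This follows from the argument of Corollary 2 and the symmetry $(\mathbf W,\mathbf m,\mathbf z)\mapsto(\mathbf W^\top,-\mathbf z,-\mathbf m)$. On this set,

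$$
\dot a=-2a\,\partial_a\mathcal L_T,\qquad \dot w=-\partial_w\mathcal L_T . \tag{17}
$$

Near the origin, $\mathcal L_T=\mathcal L_T(0)+\Lambda\,\mathbf z^\top\mathbf m+O(\|\theta\|^3)$, with $\Lambda>0$ by (16). The linearized flow is symmetric, with eigenvalues $\Lambda$, $0$ and $-\Lambda$. The unstable component of $\theta_0$ is

$$
\theta_+=\tfrac12(0,\ \mathbf m_0-\mathbf z_0,\ \mathbf z_0-\mathbf m_0)\ne0 .
$$

Let $\Theta_\varepsilon$ and $\tilde\Theta_\varepsilon$ be the solutions that equal $\varepsilon\theta_0$ and $\varepsilon\theta_+$, respectively, at time $-\Lambda^{-1}\log(1/\varepsilon)$. Up to a fixed, sufficiently negative time $\tau_0$, Gronwall's inequality and Duhamel's formula show that both equal

$$
e^{\Lambda\tau}\theta_++O(\varepsilon+e^{2\Lambda\tau}).
$$

Any two such solutions with parameters at most $\varepsilon$ therefore differ by $O(\varepsilon)$ when $e^{\Lambda\tau}=\sqrt\varepsilon$. Their difference grows at rate at most $\Lambda+O(e^{\Lambda\tau})$, so it is $O(\sqrt\varepsilon)$ at $\tau_0$.

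It follows that $\tilde\Theta_\varepsilon$ converges to a solution $\Theta$ of (17) that leaves $(a,w)=(0,0)$ with $a>0$, and that

$$
\|\Theta_\varepsilon(\tau_0)-\Theta(\tau_0)\|\lesssim\sqrt\varepsilon . \tag{18}
$$

Changing $\|\theta_+\|$ only shifts time. The path of $\Theta$ in the $(a,w)$ plane is thus independent of $N$ and $\theta_0$.

### B.4 A trapping region

By (16), $\Theta$ reaches $a=a_0$ with $w=O(1/T)$. Fix $\eta\in(0,0.1)$ and take $T$ large. Choose $\omega_b$ with

$$
\cos(2\omega_bT)=-1,\qquad T\omega_b^2=2(\gamma_*+\eta)+o(1).
$$

This is possible because solutions of the first equation are spaced by $\pi/T$. We show that $\Theta$ remains in the compact part of (12) where

$$
a\ge a_0,\qquad \omega\le\omega_b,\qquad \lambda_3\ge-T^{5/(4T)},\qquad w\le\tfrac14 .
$$

In this region, (10) gives $a<3/T$ and $\varphi\asymp\sqrt T$. Also $\dot a=O(T)$ and $\dot w=O(T^{3/2})$. We check the four boundaries.

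**The boundary $a=a_0$.** Here $\gamma\le0.2$, so (13) gives $\dot a>0$.

**The boundary $\omega=\omega_b$.** Here $\gamma=(1+o(1))T\omega_b^2/(1-w)\ge\gamma_*+\eta-o(1)$, and $\cos\varphi=-1$. By (13), $\dot a/a\le-\kappa T^2$. Therefore

$$
\dot\omega/\omega=\big(\tfrac12+o(1)\big)\dot a/a+O(|\dot w|)<0 .
$$

**The boundary $\lambda_3=-T^{5/(4T)}$.** Here $\lambda_3^{2T}=T^{5/2}$ and $\lambda_3^2-1\asymp(\log T)/T$. Hence

$$
-\partial_w\mathcal R\asymp\frac{a^2}T\sum_{t<T}t\lambda_3^{2t}\asymp\frac{T^{3/2}}{\log T}.
$$

All other contributions to $\dot w$ are $O(T)$. Thus $\dot\lambda_3=(1+o(1))\dot w+O(|\dot a|)>0$.

**The boundary $w=\frac14$.** Whenever $w\ge-\frac12$, (14) gives

$$
\frac{\mathrm d}{\mathrm d\tau}\Big(w-\frac{w^2}2-\frac a2\Big)=-\mathcal D_1\mathcal L_T<0 .
$$

The differentiated quantity is $O(1/T)$ on entry to the region, and it is negative at $w=-\frac12$. The flow therefore cannot reach $w=\frac14$.

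### B.5 The plateau

A bounded trajectory of the gradient flow of a real analytic function converges to a critical point [16]. Hence $\Theta$ converges to a critical point $\theta_*$, with coordinates $(a_T,w_T)$.

At this point the left side of (14) vanishes. This requires $|\partial_w\mathcal R|\asymp T$, and therefore $w_T\to-1$. The left side of (13) also vanishes, so $H(\gamma)\ge-o(1)$ and $\gamma\ge\gamma_*-o(1)$. Conversely, $\omega\le\omega_b$ and $w_T\to-1$ give $\gamma\le\gamma_*+\eta+o(1)$.

The trajectory does not depend on $\eta$, so $\gamma\to\gamma_*$. By (10), $Ta_T\to4\gamma_*$ and $T\omega^2\to2\gamma_*$. Equations (11) and (2) then give

$$
\frac{\mathcal L_T(\theta_*)}T\to\frac{E(\gamma_*)}{3\gamma_*}=\frac{e^{\gamma_*}}{4\gamma_*}.
$$

For comparison, take $w=-1$ and $a=4\gamma/T$ with $\gamma=1.6$. Then $|\lambda_3|<1$, so $\mathcal C$ and $\mathcal R$ are $o(1)$. Equation (11) gives $\mathcal L_T/T\to(e^{1.6}-1)/(3\cdot1.6^2)<0.515$.

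To bound the duration of the plateau, fix $T$. Let $\Lambda'$ be a Lipschitz constant of the gradient near the bounded trajectory $\Theta$. By (18),

$$
\|\Theta_\varepsilon(\tau)-\Theta(\tau)\|=O(\varepsilon^{1/4})\qquad\text{for }\tau_0\le\tau\le\frac{\log(1/\varepsilon)}{4\Lambda'} .
$$

Since $\Theta(\tau)\to\theta_*$, this proves the second assertion.

Finally, let $N\ge2$ and choose a unit vector $\mathbf e'\perp\mathbf e$. Adding $\mu\mathbf e'$ to $\mathbf m$ and $\zeta\mathbf e'$ to $\mathbf z$ creates a non-recurrent neuron with $a_T\vartheta=-\zeta\mu$. At $\theta_*$, (15) gives $\partial_\vartheta\mathcal L_T=\mathcal D_2\mathcal L_T>0$. The second-order change in the loss is a nonzero multiple of $\zeta\mu$, so $\theta_*$ is a strict saddle. ∎
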